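\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\nall}{n_{\mathrm{all}}}
\newcommand{\neach}{n_{\mathrm{each}}}
\newcommand{\wt}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
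\DeclareMathOperator{\dig}{dig}

\begin{document}

\title{Reconstructing Functions from Samples that Leave Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferry, Mischaikow and Nanda recover the homotopy class of a $\kappa$-Lipschitz function between closed manifolds from on the order of $\kappa^k\log(\kappa/\delta)$ random samples, where $k$ is the dimension of the domain and $\delta$ is the probability of failure. We construct a simplicial map which recovers it from on the order of $\kappa^k+\kappa^d\log(\kappa/\delta)$ samples, where $d$ is the least dimension of a skeleton on which homotopy classes can be told apart. For every pair of manifolds with more than one homotopy class, this order is optimal among guarantees that hold for all functions at once. When $2d>k$ it is optimal even for a single function fixed in advance, and when $d=k$ we determine the exact leading constant. The reconstruction tolerates bounded evaluation noise and adversarial outliers.
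\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A nonlinear process is often known only through a finite list of inputs and outputs. When the inputs and outputs lie on manifolds, the homotopy class of the process is one of the few features that such a list can determine exactly, and it in turn determines the induced maps on homology and homotopy groups. It is natural to ask how long the list must be.

Throughout, $\cX\subset\R^D$ and $\cY\subset\R^{D'}$ are closed connected smooth submanifolds of positive dimension, with condition numbers $1/\tau_\cX$ and $1/\tau_\cY$. That is, $\tau_\cX$ and $\tau_\cY$ are their reaches. We put $k=\dim\cX$ and $V=\vol(\cX)$. Lipschitz constants refer to Euclidean distances, and samples are i.i.d.\ and uniform. Niyogi, Smale and Weinberger \cite{NSW} showed that the nerve $N(X)$ of the $\epsilon$-balls around a sample $X\subset\cX$ has the homotopy type of $\cX$ with probability exceeding $1-\delta$, provided that $\epsilon<\tau_\cX/2$ and that $\#X$ exceeds an explicit bound $\beta_\cX(\epsilon,\delta)$. This bound has order $V\epsilon^{-k}\log(V\epsilon^{-k}/\delta)$. Ferry, Mischaikow and Nanda extended the result to functions.

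\begin{thm}[{\cite[Thm 1.2]{FMN}}]\label{thm:fmn}
Let $f:\cX\to\cY$ be $\kappa$-Lipschitz, and let $\epsilon_\cX<\tau_\cX/2$ and $\epsilon_\cY<\tau_\cY/2$ satisfy $4\kappa\epsilon_\cX<\epsilon_\cY$. From samples with $\#X>\beta_\cX(\epsilon_\cX,\delta_\cX)$ and $\#Y>\beta_\cY(\epsilon_\cY,\delta_\cY)$, together with $f|_X$, one can build a simplicial map $N(X)\to N(Y)$ which recovers the homotopy class of $f$ with probability exceeding $(1-\delta_\cX)(1-\delta_\cY)$.
\end{thm}

The proof needs a sample point in every ball of radius about $1/\kappa$. We show that the sample may leave many gaps at this scale, and that the permissible size of a gap is decided by topology. Following Fox \cite{Fox}, call $f,g:\cX\to\cY$ \emph{$j$-homotopic} if $f\circ u$ and $g\circ u$ are homotopic for every map $u$ into $\cX$ from a finite complex of dimension at most $j$. Equivalently, $f$ and $g$ are homotopic on the $j$-skeleton of a triangulation. Such maps act in the same way on homology and homotopy groups in degrees up to $j$.

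The \emph{detection dimension} $d=d(\cX,\cY)\le k$ is the least $j$ for which $j$-homotopic maps are always homotopic. It vanishes exactly when there is only one homotopy class. By obstruction theory, $d\le j$ whenever $\pi_q(\cY)=0$ for $j<q\le k$. Thus $d\le1$ for aspherical $\cY$, and $d\le 2$ for $\cY=\mathbb{CP}^m$ with $2m\ge k$. For $\cY=S^k$ one has $d=k$.

\begin{thm}\label{thm:main}
There is a constant $C_k$, depending only on $k$, with the following property. Let $f:\cX\to\cY$ be $\kappa$-Lipschitz with $\kappa>0$. Given
\begin{enumerate}
\item probability parameters $\delta_\cX,\delta_\cY\in(0,1]$,
\item a radius $\epsilon_\cY<\tau_\cY/2$ and an integer $1\le j\le k$, and
\item independent samples $X\subset\cX$ and $Y\subset\cY$,
\end{enumerate}
put $r=\min(\tau_\cX,\epsilon_\cY/\kappa)$ and $w=r^j\tau_\cX^{k-j}$. Suppose that $\#Y>\beta_\cY(\epsilon_\cY,\delta_\cY)$ and
\begin{equation}\label{eq:size}
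\#X\ \ge\ C_k\left[\frac{V}{r^k}+\frac{V}{w}\log\Big(1+\frac{V}{w\,\delta_\cX}\Big)\right].
\end{equation}
Then, on an event of probability at least $(1-\delta_\cX)(1-\delta_\cY)$ which does not depend on $f$, there are a finite complex $K(X)$ and a simplicial map $\phi:K(X)\to N(Y)$ such that
\begin{enumerate}
\item under homotopy equivalences $\cX\to|K(X)|$ and $|N(Y)|\to\cY$ which do not depend on $f$, the map $|\phi|$ is $j$-homotopic to $f$, and hence homotopic to $f$ if $j\ge d$;
\item $K(X)$ and $\phi$ are constructed from $X$, $Y$, $\tau_\cX$, $\epsilon_\cY$, $\kappa$ and $f|_X$ alone.
\end{enumerate}
\end{thm}

For $j=k$, the bound \eqref{eq:size} has the same order as the one in Theorem \ref{thm:fmn}. For every $j<k$ the factor $\log\kappa$ disappears, and $O(\kappa^k)$ points already bring the probability of failure due to $X$ down to $\exp(-c\kappa^{k-j})$. In particular, $O(\kappa^k)$ points recover the induced maps in all degrees below $k$, whatever the manifolds are. The price is that $\phi$ is found by a finite search, and we make no claim about its running time.

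Our second theorem says that this is the right answer. Suppose that $\cX$, $\cY$ and $\kappa$ are known, which can only help. Let $\nall(\kappa,\delta)$ be the least sample size for which, with probability at least $1-\delta$, any two $\kappa$-Lipschitz maps that agree on $X$ are homotopic. The proofs of Theorems \ref{thm:fmn} and \ref{thm:main} give guarantees of this kind, since their good events do not involve $f$. Let $\neach(\kappa,\delta)$ be the least sample size for which some rule computes the class of $f$ from $(X,f|_X)$ with probability at least $1-\delta$, for each fixed $\kappa$-Lipschitz $f$. Clearly $\neach\le\nall$.

\begin{thm}\label{thm:sharp}
Fix $\cX$ and $\cY$ with $d\ge1$. The following hold as $\kappa\to\infty$, uniformly in $0<\delta\le1/10$, with implied constants depending on $\cX$ and $\cY$.
\begin{enumerate}
\item $\nall(\kappa,\delta)\asymp\kappa^k+\kappa^d\log(\kappa/\delta)$.
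\item If $2d>k$, then also $\neach(\kappa,\delta)\asymp\kappa^k+\kappa^d\log(\kappa/\delta)$.
\item If $d=k$, then both $\nall(\kappa,\delta)$ and $\neach(\kappa,\delta)$ equal
\[
(1+o(1))\,\frac{V}{v}\,\kappa^k\log\frac{\kappa^k}{\delta},
\]
where $v=v(\cX,\cY)\in(0,\infty)$ is the constant of Definition \ref{defn:bubble}. If $\cY$ is the unit sphere $S^k$, then $v$ is the volume of a Euclidean $k$-ball of radius $\pi/2$.
\end{enumerate}
\end{thm}

So the logarithm in Theorem \ref{thm:fmn} is needed precisely when $d=k$. For maps to the unit $k$-sphere, the best bound given by that theorem is asymptotically $(16\pi)^k$ times the true threshold. The conclusion of (2) can fail for every $d$ and $k$ with $2d<k$ (Proposition \ref{prop:example}). For fixed $\delta$ and $2d\le k$, we do not determine $\neach$ in general.

Other work on sampled maps has developed persistence for self-maps \cite{EJM,BEJM} and maps induced by correspondences \cite{HKMP,Tak}. Its recovery guarantees assume that the data are dense, and we know of no earlier improvement of the order in Theorem \ref{thm:fmn}. For the inference of spaces, the geometric conditions of \cite{NSW} were sharpened in \cite{Att}, and the order of their sample bound was shown to be optimal in \cite{Bal}. Boult and Sikorski \cite{BS86} studied the computation of degree from function values at chosen points. Closest in spirit to Theorem \ref{thm:main} are the homological percolation of Bobrowski and Skraba \cite{BS} and the recent work of Gorski \cite{Gor}, who recovers the first homology of a manifold from a random geometric graph of bounded average degree. Those papers concern spaces rather than maps.

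Several of our tools are adapted from elsewhere. Moving a skeleton off a small set by averaging goes back to Federer and Fleming \cite{FF}, and White \cite{Wh} used restrictions to generic skeleta to define homotopy classes of Sobolev maps. Detaille and Van Schaftingen \cite{DVS} measure a change of homotopy class by the Sobolev energy of bubbles; our constant $v$ is an analogue for volume. The proof of Theorem \ref{thm:sharp}(2) uses the second moment method for hidden trails \cite{ACHZ,BP}, with a higher-dimensional version of the unpredictable paths of Benjamini, Pemantle and Peres \cite{BPP}.

Section \ref{sec:prelim} collects background, and Section \ref{sec:gaps} studies the gaps in a random sample. Theorem \ref{thm:main} is proved in Section \ref{sec:recover} and extended to corrupted data in Section \ref{sec:noise}. Sections \ref{sec:lower} and \ref{sec:exact} prove Theorem \ref{thm:sharp}, apart from one lemma whose proof occupies Section \ref{sec:camouflage}.

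\section{Skeleta and Nerves}\label{sec:prelim}

Through Section \ref{sec:noise}, the letters $C$ and $c$ denote positive constants which depend only on $k$ and may change from line to line. We write $B(x,s)$ for an open Euclidean ball.

\subsection{Projections}
We use three standard facts about a closed $k$-dimensional submanifold $\cM$ of reach $\tau$. See \cite[Thm 4.8]{Fed} and \cite[Lem 5.3, Props 6.1 and 6.3]{NSW}; the upper volume bound follows from Bishop's inequality.
\begin{itemize}
\item[\bf G1:] For $s<\tau$, the nearest point projection $\pi_\cM$ is smooth and $\tau/(\tau-s)$-Lipschitz on the $s$-neighborhood of $\cM$.
\item[\bf G2:] Points $x,x'\in\cM$ with $\|x-x'\|=s\le\tau/2$ have geodesic distance at most $s(1+2s/\tau)\le 2s$. The second fundamental form has norm at most $1/\tau$, so the orthogonal projections onto the tangent spaces satisfy $\|P_x-P_{x'}\|\le2s/\tau$.
\item[\bf G3:] For $x\in\cM$ and $s\le\tau/2$ we have $cs^k\le\vol(\cM\cap B(x,s))\le Cs^k$.
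\end{itemize}

Two maps into $\cY$ which are everywhere less than $\tau_\cY$ apart are homotopic, by projecting straight segments. More generally, let $\chi:[0,\infty)\to[0,1]$ be Lipschitz and equal to $1$ on $[\theta,\infty)$ for some $\theta<\tau_\cY$. The \emph{blend}
\begin{equation}\label{eq:blend}
\pi_\cY\big(f+\chi(\|g-f\|)\,(g-f)\big)
\end{equation}
of $f,g:\cX\to\cY$ is homotopic to $g$, as one sees by moving $\chi$ linearly to $1$. It equals $f$ wherever $\chi(\|g-f\|)=0$.

A map $\cX\to\cY$ is \emph{intrinsically $L$-Lipschitz} if it is $L$-Lipschitz for the geodesic distance on $\cX$. This property passes to a continuous map pieced together from finitely many maps that have it. Every $L$-Lipschitz map has it. Conversely, for fixed $\cX$ and $\cY$, an intrinsically $L$-Lipschitz map is $(1+o(1))L$-Lipschitz as $L\to\infty$. This follows from {\bf G2}, since only pairs at distance less than $\operatorname{diam}(\cY)/L$ need to be checked.

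\subsection{Skeleta}
A closed set $A\subset\cX$ is \emph{$j$-avoidable} if every map into $\cX$ from a finite complex of dimension at most $j$ is homotopic to one which misses $A$. The next lemma allows us to avoid many such sets one at a time.

\begin{lem}\label{lem:patch}
Let $A_1,\dots,A_q$ be pairwise disjoint $j$-avoidable sets. If $f,g:\cX\to\cY$ are continuous and $\|f-g\|\le\theta<\tau_\cY$ outside $\bigcup A_i$, then $f$ and $g$ are $j$-homotopic.
\end{lem}
\begin{proof}
After replacing $g$ by a blend, we may assume that $f=g$ outside $\bigcup A_i$, and hence on the boundary of each $A_i$. Let $h_i$ equal $g$ on $A_1\cup\dots\cup A_i$ and $f$ elsewhere. These maps are continuous, with $h_0=f$ and $h_q=g$. Since $h_{i-1}$ and $h_i$ agree outside $A_i$, they are $j$-homotopic.
\end{proof}

\subsection{Nerves}
For a finite cover of a set $\cU$ by open convex subsets of Euclidean space, a subordinate partition of unity defines a homotopy equivalence $\lambda$ from $\cU$ to the nerve \cite[Sec.\ 4.G]{Hat}. A set is \emph{$\epsilon$-dense} in $\cM$ if the open $\epsilon$-balls around its points cover $\cM$.

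\begin{prop}[{\cite[Props 3.1 and 3.2]{NSW}}]\label{prop:nsw}
If a finite subset of $\cM$ is $\epsilon/2$-dense, where $\epsilon<\sqrt{3/5}\,\tau$, then $\pi_\cM$ is a deformation retraction of the union of its $\epsilon$-balls onto $\cM$. If $\epsilon<\tau/2$, a sample of size greater than $\beta_\cM(\epsilon,\delta)$ is $\epsilon/2$-dense with probability exceeding $1-\delta$.
\end{prop}

Let $\cU(Y)$ be the union of the $\epsilon_\cY$-balls around $Y$. We identify the vertices of their nerve $N(Y)$ with the points of $Y$, and let $\zeta:|N(Y)|\to\R^{D'}$ be the resulting map which is affine on simplices.

\begin{lem}\label{lem:linear}
The map $\zeta$ is a homotopy equivalence from $|N(Y)|$ to $\cU(Y)$.
\end{lem}
\begin{proof}
Suppose that the balls around $y_0,\dots,y_q$ share a point $p$, and let $z=\sum t_iy_i$ be a convex combination. Then $\sum t_i\|y_i-z\|^2\le\sum t_i\|y_i-p\|^2<\epsilon_\cY^2$, so $z$ lies in one of these balls. Thus $\zeta$ takes values in $\cU(Y)$, and each $p\in\cU(Y)$ lies in a common ball with $\zeta\lambda(p)$. Hence $\zeta\lambda$ is homotopic to the identity.
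\end{proof}

\section{Gaps in a Random Sample}\label{sec:gaps}

Fix $0<s\le\tau_\cX/100$ and a maximal subset of $\cX$ with pairwise distances at least $s$. We call its points \emph{sites}. The \emph{cell} $Q(a)$ consists of the points of $\cX$ whose nearest site is $a$, with ties broken by a fixed order. For a set $\gamma$ of sites we put $Q(\gamma)=\bigcup_{a\in\gamma}Q(a)$. Each cell lies within $s$ of its site, and by {\bf G3} its volume is between $cs^k$ and $Cs^k$.

Two sites are \emph{adjacent} if their distance is at most $4s$. Cells of distinct non-adjacent sites have disjoint closures. The adjacency graph has degrees bounded by some $\Delta=\Delta(k)\ge2$, so at most $\Delta^{2\ell}$ connected sets of $\ell$ sites contain a given site.

Let $X$ be a sample of size $n$. A site is \emph{occupied} if its cell meets $X$. For $0<W\le V$ and an integer $m\ge0$, let $\cE(W,m)$ be the event that $Q(\gamma)$ contains more than $m$ sample points for every connected $\gamma$ with $\vol Q(\gamma)\ge W$.

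\begin{lem}\label{lem:peierls}
The event $\cE(W,0)$ fails with probability at most
\[
\frac{V}{s^k}\exp\Big(C+\frac{CW}{s^k}-\frac{nW}{V}\Big).
\]
The same bound holds for $\cE(W,m)$ with $nW/V$ replaced by $nW/(2V)-m$.
\end{lem}
\begin{proof}
A connected set whose cells have volume at least $W$ contains a connected subset with the same property and at most $1+CW/s^k$ sites. There are at most $Vs^{-k}\exp(C+CW/s^k)$ such subsets. The number $N$ of sample points in the cells of one of them satisfies $\Prob(N=0)\le e^{-nW/V}$ and $\Prob(N\le m)\le e^m\,\E e^{-N}\le e^{m-nW/(2V)}$.
\end{proof}

\begin{lem}\label{lem:avoid}
There is $c_k>0$ such that, for $1\le j\le k$, the closure of $Q(\gamma)$ is $j$-avoidable whenever $\vol Q(\gamma)<c_k\,s^j\tau_\cX^{k-j}$.
\end{lem}
\begin{proof}
Write $\tau=\tau_\cX$, $\pi=\pi_\cX$ and $\rho=\tau/100$. Take a maximal $\rho$-separated set of points $p\in\cX$, and let $J$ be the nerve of the cover by the sets $\cX\cap B(p,2\rho)$. Let $\lambda:\cX\to|J|$ come from a subordinate partition of unity. Choose independent vectors $\xi_p$, uniformly distributed in the discs of radius $\rho$ in the tangent spaces $T_p\cX$. Let $\ell:|J|\to\R^D$ be affine on simplices and send $p$ to $p+\xi_p$.

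The image under $\ell$ of a simplex lies within $3\rho$ of $\cX$, and its image under $\pi\ell$ lies within $8\rho$ of each of its vertices. Also $\|\ell\lambda(x)-x\|\le3\rho$, so $\pi\ell\lambda$ is homotopic to the identity. By cellular approximation in $J$, every map from a $j$-dimensional complex into $\cX$ is therefore homotopic into $\pi\ell(|J^{(j)}|)$. It suffices to show that this set misses the closure of $Q(\gamma)$ with positive probability.

We first claim that for each site $a$ and each point $t\in|J|$,
\begin{equation}\label{eq:smallball}
\Prob\big(\|\pi\ell(t)-a\|\le2s\big)\le C(s/\rho)^k .
\end{equation}
By {\bf G3} the dimension of $J$ is at most $C$, so some barycentric coordinate $t_p$ is at least $c$. Freeze all vectors except $\xi_p$. Suppose that two values $\xi,\xi'$ of $\xi_p$ realize the event. Let $z,z'$ be the corresponding values of $\ell(t)$, and put $x=\pi z$ and $x'=\pi z'$. Then $z-z'=t_p(\xi-\xi')$ is tangent at $p$, and $\|P_x-P_p\|\le1/2$ by {\bf G2}. Since $P_x(z-x)=P_{x'}(z'-x')=0$,
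\[
\tfrac12\|z-z'\|\le\|P_x(z-z')\|\le\|x-x'\|+\|(P_x-P_{x'})(z'-x')\|\le4s+\frac{8s}{\tau}\cdot3\rho\le5s .
\]
So the event confines $\xi_p$ to a set of diameter at most $Cs$, which proves \eqref{eq:smallball}.

At most $C$ simplices have vertices within $9\rho$ of $a$, and only these can be sent into the closure of $Q(a)$. On each simplex, $\pi\ell$ is $C\rho$-Lipschitz in barycentric coordinates. A simplex of dimension at most $j$ thus contains a fixed set of at most $C(\rho/s)^j$ points whose image is always within $s$ of every point in the image of the simplex. By \eqref{eq:smallball}, the probability that $\pi\ell(|J^{(j)}|)$ meets the closure of $Q(\gamma)$ is at most
\[
C\,|\gamma|\,(s/\rho)^{k-j}\le C\,\frac{\vol Q(\gamma)}{s^j\tau^{k-j}} .
\]
This is less than $1$ if $c_k$ is small.
\end{proof}

\section{Recovering Functions from Sparse Samples}\label{sec:recover}

We now prove Theorem \ref{thm:main}. The following choices and assumptions remain in force for this section.
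\begin{itemize}
\item[\bf Rad:] We write $\epsilon=\epsilon_\cY$ and take $s=r/100$, so that $\kappa s\le\epsilon/100$.
\item[\bf Vol:] We put $W=c\,s^j\tau_\cX^{k-j}$. Here $c\le c_k$ is so small that every geodesic ball of radius $\tau_\cX/8$ has volume at least $c\tau_\cX^k$.
\item[\bf Smp:] The event $\cE(W,0)$ holds, and $Y$ is $\epsilon/2$-dense in $\cY$.
\item[\bf Img:] The restriction $f|_X$ is known.
\end{itemize}
We have $cw\le W\le Cw$ and $w\ge s^k$, as well as $\log(V/s^k)\le\log(V/w)+w/s^k$. So Lemma \ref{lem:peierls} and \eqref{eq:size} show that $\cE(W,0)$ has probability at least $1-\delta_\cX$ if $C_k$ is large. By Proposition \ref{prop:nsw} and independence, {\bf Smp} holds with probability at least $(1-\delta_\cX)(1-\delta_\cY)$.

The sample $X$ is $\tau_\cX/4$-dense. Otherwise, the cells meeting some geodesic ball of radius $\tau_\cX/8$ would be unoccupied, and they form a connected set of volume at least $W$. By Proposition \ref{prop:nsw}, the union $\cU(X)$ of the balls $B(\xi,\tau_\cX/2)$, $\xi\in X$, deformation retracts onto $\cX$. Cover $\cU(X)$ by the non-empty convex sets
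\[
B(\xi,\tau_\cX/2)\cap B(z,s),\qquad \xi\in X,\quad z\in(s/\sqrt D)\,\Z^D,
\]
and let $K(X)$ be the nerve of this finite cover. A partition of unity $(\lambda_u)$, indexed by the sets $u$ of the cover, restricts to a homotopy equivalence $\lambda:\cX\to|K(X)|$. By Proposition \ref{prop:nsw} and Lemma \ref{lem:linear}, the map $\pi_\cY\zeta:|N(Y)|\to\cY$ is also a homotopy equivalence.

\begin{defn}\label{defn:fit}
A simplicial map $\phi:K(X)\to N(Y)$ \emph{fits} the value $y$ at $\xi\in X$ if $\|\phi(u)-y\|\le3\epsilon/4$ for every vertex $u$ which meets the closed ball of radius $2s$ around $\xi$. It is a \emph{reconstruction} of $f$ if it fits $f(\xi)$ at every $\xi\in X$.
\end{defn}

There are finitely many simplicial maps, and the definition involves only the data listed in Theorem \ref{thm:main}. It remains to show that a reconstruction exists and that any reconstruction is correct.

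\begin{prop}\label{prop:exist}
There is a reconstruction of $f$. It may be chosen so that the distances in Definition \ref{defn:fit} are at most $0.58\,\epsilon$.
\end{prop}
\begin{proof}
Choose a point $z_u$ in each set $u$ of the cover, and choose $\phi(u)\in Y$ at distance less than $\epsilon/2$ from $f\pi_\cX(z_u)$. The map $f\pi_\cX$ is $2\kappa$-Lipschitz on $\cU(X)$, and each $u$ has diameter at most $2s$. If several sets $u$ share a point $z$, then each $\phi(u)$ is within $\epsilon/2+4\kappa s<\epsilon$ of $f\pi_\cX(z)$. So $\phi$ is simplicial. If $u$ meets the closed ball of radius $2s$ around $\xi$, then $\|z_u-\xi\|\le4s$, whence $\|\phi(u)-f(\xi)\|\le\epsilon/2+8\kappa s\le0.58\,\epsilon$.
\end{proof}

\begin{prop}\label{prop:correct}
For every reconstruction $\phi$, the map $g=\pi_\cY\circ\zeta\circ|\phi|\circ\lambda$ is $j$-homotopic to $f$.
\end{prop}
\begin{proof}
Let $x$ lie in a cell containing a sample point $\xi$, so that $\|x-\xi\|\le2s$. Every vertex $u$ which contains $x$ satisfies $\|\phi(u)-f(x)\|\le3\epsilon/4+2\kappa s<\epsilon$. Hence the convex combination $G=\sum_u\lambda_u(x)\phi(u)$ is within $\epsilon$ of $f(x)$. Since $g(x)$ is the point of $\cY$ nearest to $G$, we obtain $\|g(x)-f(x)\|\le2\epsilon<\tau_\cY$.

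Let $\gamma_1,\dots,\gamma_q$ be the components of the set of unoccupied sites. By {\bf Smp}, each $Q(\gamma_i)$ has volume less than $W$. Their closures are disjoint, and they are $j$-avoidable by Lemma \ref{lem:avoid}. Now apply Lemma \ref{lem:patch}.
\end{proof}

This proves Theorem \ref{thm:main}. The same argument gives the upper bounds in parts (1) and (2) of Theorem \ref{thm:sharp}. Indeed, take $j=d$ and $\epsilon=\tau_\cY/4$. Two $\kappa$-Lipschitz maps which agree on $X$ are within $4\kappa s<\tau_\cY$ of each other on the occupied cells, so on $\cE(W,0)$ they are homotopic.

\section{Robustness to Noise and Outliers}\label{sec:noise}

Measured values of $f$ are seldom exact, and some may be entirely wrong. We model this by changing one assumption.
\begin{itemize}
\item[\bf Img':] We know an integer $m\ge0$ and a function $f':X\to\R^{D'}$ such that $\|f'(\xi)-f(\xi)\|\le\epsilon_\cY/10$ for all but at most $m$ points $\xi\in X$. The errors may depend on $X$ and $f$ in any way.
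\end{itemize}

\begin{thm}\label{thm:noise}
After enlarging $C_k$, Theorem \ref{thm:main} holds with $f'$ and $m$ in place of $f|_X$, provided that $C_k\,mV/w$ is added to the right side of \eqref{eq:size}.
\end{thm}
\begin{proof}
By Lemma \ref{lem:peierls}, we may replace $\cE(W,0)$ by $\cE(W,2m)$ in {\bf Smp}. Let $\phi$ be any simplicial map which fits $f'(\xi)$ at all but at most $m$ sample points. The map of Proposition \ref{prop:exist} is one such. Discard the at most $2m$ points at which either $\phi$ fails to fit or $f'$ is inaccurate. At each remaining point $\xi$, the vertices in Definition \ref{defn:fit} satisfy $\|\phi(u)-f(\xi)\|\le0.85\,\epsilon$, and $0.85\,\epsilon+2\kappa s<\epsilon$. Every connected set of cells of volume at least $W$ contains a remaining point. So the proof of Proposition \ref{prop:correct} applies to the remaining points.
\end{proof}

For fixed manifolds and $j=d$, the fraction of outliers may thus have order $\kappa^{-d}$. This order cannot be improved, because Lemma \ref{lem:thin} below provides two non-homotopic $\kappa$-Lipschitz maps which differ only on a set of volume $O(\kappa^{-d})$.

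\section{Lower Bounds on the Sample Size}\label{sec:lower}

From now on $\cX$ and $\cY$ are fixed with $d\ge1$, and constants may depend on them. A homotopy $H$ is \emph{$\sigma$-tame} if
\[
\|H(x,u)-H(x',u')\|\le C\big(\|x-x'\|/\sigma+|u-u'|\big),
\]
where $C$ does not depend on the small parameter $\sigma$.

\subsection{Thin defects}
We begin by confining the difference between two homotopy classes to a thin tube.

\begin{lem}\label{lem:thin}
There are non-homotopic Lipschitz maps $f_0,f_1:\cX\to\cY$, and a finite union $Z\subset\cX$ of smoothly embedded simplices of dimension at most $k-d$, with the following property. For each $\sigma<1/4$ there is a map $g_\sigma$ which equals $f_0$ outside the $C\sigma$-neighborhood of $Z$ and is joined to $f_1$ by a $\sigma$-tame homotopy.
\end{lem}
\begin{proof}
Fix a smooth triangulation in which each simplex lies in a coordinate ball, and let $A$ be its $(d-1)$-skeleton. By the definition of $d$, there are non-homotopic maps $f_0,f_1$ which are homotopic on $A$. Using homotopy extension, approximation and \eqref{eq:blend}, we may take them to be Lipschitz and equal on $A$.

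Let $Z$ be the subcomplex of the barycentric subdivision spanned by the barycenters of the simplices of dimension at least $d$. In a simplex of the subdivision, write each point as $x=(1-t)z+ta$ with $z\in Z$ and $a\in A$. For a $(1/\sigma)$-Lipschitz function $\psi:[0,1]\to[0,1]$ fixing $0$ and $1$, put
\[
\theta_\psi(x)=(1-\psi(t))\,z+\psi(t)\,a .
\]
This map multiplies the two groups of barycentric coordinates by $(1-\psi(t))/(1-t)$ and $\psi(t)/t$. It is therefore $(C/\sigma)$-Lipschitz, and it depends affinely on $\psi$.

Let $\psi$ be the piecewise linear function with nodes $(0,0)$, $(\sigma,1)$, $(2\sigma,2\sigma)$ and $(1,1)$. Define $g_\sigma=f_1\theta_\psi$ where $t\le\sigma$, and $g_\sigma=f_0\theta_\psi$ where $t\ge\sigma$. The two formulas agree at $t=\sigma$, and $g_\sigma=f_0$ where $t\ge2\sigma$. Moving $\psi$ linearly to $\psi_1(t)=\min(1,t/\sigma)$ deforms $g_\sigma$ to $f_1\theta_{\psi_1}$. Moving $\psi_1$ linearly to the identity deforms this map to $f_1$. Both homotopies are $\sigma$-tame.
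\end{proof}

\begin{prop}\label{prop:tail}
For large $\kappa$ and $\delta\le1/10$, we have $\neach(\kappa,\delta)\ge c\kappa^d\log(1/\delta)$.
\end{prop}
\begin{proof}
For $\sigma=C/\kappa$, the maps $f_0$ and $g_\sigma$ are $\kappa$-Lipschitz and non-homotopic. They agree on the sample with probability at least $(1-C\kappa^{-d})^n$. Any rule errs on one of them with at least half this probability.
\end{proof}

\subsection{Masking small clusters}
Consider the sites of Section \ref{sec:gaps} at a small scale $s$. Fix an integer $M\ge10$ and put $\sigma=Ms$. For a set $E$ of sites, let $E^+$ be the set of sites within graph distance $4M$ of $E$. Subdividing geodesics into steps of length $s$ shows that $E^+$ contains all sites within Euclidean distance $2\sigma$ of $E$. Each component $\gamma$ of $E^+$ equals $(E\cap\gamma)^+$.

Given $L$, a \emph{modification on $\gamma$} is an intrinsically $L$-Lipschitz map which is joined to $f_0$ by a homotopy that is stationary outside $Q(\gamma)$.

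\begin{lem}\label{lem:mask}
Let $g$ be joined by a $\sigma$-tame homotopy to a $C$-Lipschitz map. There is $C'$, independent of $M$ and $s$, such that the following holds for $L=C'/\sigma$ and all small $s$. If $\gamma=E^+$ is connected and $|\gamma|\le s^{-1/2}$, then some modification on $\gamma$ equals $g$ at all points within $3s$ of $E$.
\end{lem}
\begin{proof}
Pick $x_0\in E$ and put $B=\cX\cap B(x_0,\tau_\cX/4)$. The set $Q(\gamma)$ has diameter $O(s^{1/2})$, so it lies well inside $B$. The contraction $\pi_\cX((1-u)x+ux_0)$ gives Lipschitz null-homotopies on $B$ of $f_0$ and of the given $C$-Lipschitz map. Joining the two constants by a geodesic and concatenating, we obtain a $\sigma$-tame homotopy $H$ on $B$ with $H(\cdot,0)=g$ and $H(\cdot,1)=f_0$. Put
\[
t(x)=\min\big(1,(\dist(x,E)-3s)_+/\sigma\big).
\]
A point with $t(x)<1$ lies in a cell whose site is within $2\sigma$ of $E$, and hence it lies in $Q(\gamma)$. The required map is $H(x,t(x))$ on $B$ and $f_0$ elsewhere. The required homotopy is $H(x,\max(t(x),u))$.
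\end{proof}

Let $O$ be the set of occupied sites. Distinct cells must be occupied by distinct sample points, so every set $U$ of sites satisfies
\begin{equation}\label{eq:occ}
\Prob(U\subset O)\le p^{|U|},\qquad p=Cns^k .
\end{equation}

\begin{prop}\label{prop:all}
For large $\kappa$ and $\delta\le1/10$, we have $\nall(\kappa,\delta)\ge c\kappa^k$.
\end{prop}
\begin{proof}
Take $M=10$, $g=f_1$, and $s=C/\kappa$ with $C$ so large that $2L\le\kappa$. A component of $O^+$ with $\ell$ sites contains at least $\ell/C$ occupied sites. By \eqref{eq:occ}, the probability that some component has more than $s^{-1/2}$ sites is at most
\[
Cs^{-k}\sum_{\ell>s^{-1/2}}\big(2\Delta^2p^{1/C}\big)^\ell .
\]
This tends to $0$ if $n\le c\kappa^k$ and $c$ is small. When there is no such component, apply Lemma \ref{lem:mask} to each component and piece the modifications together. The result is $\kappa$-Lipschitz and homotopic to $f_0$, yet it agrees with $f_1$ on $X$.
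\end{proof}

The map just constructed depends on the sample, so it says nothing about $\neach$. Removing this dependence is the hardest step, and we postpone it to Section \ref{sec:camouflage}.

\begin{lem}[\bf Camouflage Lemma]\label{lem:camo}
Suppose that $2d>k$. There is $c>0$ with the following property. For all large $\kappa$ there are random $\kappa$-Lipschitz maps $F_0$ and $F_1$, independent of $X$ and homotopic to $f_0$ and $f_1$ respectively, such that the laws of $(X,F_0|_X)$ and $(X,F_1|_X)$ are at total variation distance $o(1)$, uniformly in $n\le c\kappa^k$.
\end{lem}

It follows that for $2d>k$ and $n\le c\kappa^k$, every rule errs with probability at least $1/2-o(1)$ on some fixed map. If $d<k$ then $\kappa^d\log\kappa\le\kappa^k$. So Propositions \ref{prop:tail} and \ref{prop:all} and Lemma \ref{lem:camo} give the lower bounds in parts (1) and (2) of Theorem \ref{thm:sharp} for $d<k$. For $d=k$ they follow from part (3).

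\subsection{Below the middle dimension}
The following example shows that Lemma \ref{lem:camo} needs a hypothesis on $d$.

\begin{prop}\label{prop:example}
Whenever $1\le d<k/2$, there is a pair $(\cX,\cY)$ with $\dim\cX=k$ and detection dimension $d$ for which $\neach(\kappa,1/10)=O(\kappa^{d(k+2)/(d+1)})=o(\kappa^k)$.
\end{prop}
\begin{proof}
Let $\cX$ be the flat torus $\R^k/\Z^k$, embedded as a product of circles. Let $\cY$ be the boundary of a regular neighborhood, in a Euclidean space of large dimension, of a finite $(k+1)$-skeleton of $K(\Z,d)$. Then homotopy classes of maps correspond to elements of $H^d(\cX;\Z)$, and the detection dimension is $d$. Let $\omega$ be a closed form on $\cY$ representing the canonical class of degree $d$. The class of $f$ is determined by the integers $a_I$ for which $f^*[\omega]=\sum_Ia_I[dx_I]$.

Put $r=c/\kappa$. For a tuple $x=(x_0,\dots,x_d)$ of flat diameter at most $r$, let $w_I(x)$ be the integral of $dx_I$ over the simplex it spans. Let $c_f(x)$ be the integral of $\pi_\cY^*\omega$ over the affine simplex with vertices $f(x_0),\dots,f(x_d)$. Set both functions to zero on other tuples. Then $|c_f|\le C$ and $|w_I|\le r^d$.

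Take a smooth map uniformly close to $f$. The affine simplex is joined by a straight-line homotopy, compatible with faces, to the image of the simplex $x$ under that map. Stokes' theorem then shows that on small tuples, $c_f-\sum_Ia_Iw_I$ is a sum of bounded functions each of which omits one point $x_i$. Any $d$ of the points are fixed by a reflection which reverses $dx_I$, so the integral of $w_I$ in any single variable vanishes. Coordinate reflections give $\E\,w_Iw_J=0$ for $I\ne J$. Therefore, for independent uniform points,
\[
\E\,c_fw_I=a_I\,\E\,w_I^2,\qquad \E\,w_I^2\asymp r^{(k+2)d}.
\]
Estimate $a_I$ by the average of $c_fw_I/\E w_I^2$ over all $(d+1)$-tuples of distinct sample points. Two tuples which share $i\ge1$ points contribute only if all their points are close together, which has probability $O(r^{k(2d+1-i)})$. So the variance is at most $Cr^{k-2d}\sum_{i=1}^{d+1}(nr^k)^{-i}$. This is as small as we like when $n$ is a large multiple of $r^{-d(k+2)/(d+1)}$. Rounding then recovers every $a_I$ with probability at least $9/10$.
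\end{proof}

\section{The Exact Threshold in the Top Dimension}\label{sec:exact}

In this section $d=k$, and $B_R$ is the closed ball of radius $R$ around the origin of $\R^k$.

\begin{defn}\label{defn:bubble}
A \emph{bubble} is a pair of $1$-Lipschitz maps $u_0,u_1:\R^k\to\cY$, both equal to the same point $y$ outside some $B_R$, such that $u_0$ is trivial in $\pi_k(\cY,y)$. Its \emph{cost} is $\vol\{u_0\ne u_1\}$. It is \emph{essential} if there are a continuous map $f:\cX\to\cY$ and a smooth embedding $e:B_R\to\cX$ with $f\circ e\equiv y$, such that replacing $f$ by $u_1\circ e^{-1}$ on $e(B_R)$ changes its homotopy class. We let $v(\cX,\cY)$ be the infimum of the costs of essential bubbles.
\end{defn}

\begin{lem}\label{lem:local}
Let $e:B_{3R}\to\cX$ be a smooth embedding, and let $f,g$ be non-homotopic maps which agree outside $e(B_R)$. If $f\circ e$ and $g\circ e$ are $1$-Lipschitz on $B_R$, then $\vol\{f\circ e\ne g\circ e\}$ is the cost of an essential bubble.
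\end{lem}
\begin{proof}
Let $\varphi:\R^k\to B_R$ be the radial map which sends radius $t$ to radius $\min(t,(2R-t)_+)$. It is $1$-Lipschitz. Put $u_0=f\circ e\circ\varphi$, and let $u_1$ equal $g\circ e$ on $B_R$ and $u_0$ elsewhere. Scaling $\varphi$ to zero shows that $u_0$ is trivial. So this is a bubble with the stated cost.

Define $\Theta:\cX\to\cX$ in the chart $e$ as $\varphi$ on $B_{2R}$, and as the radial map $t\mapsto3(t-2R)$ on $B_{3R}\setminus B_{2R}$. Extend it by the identity. Then $\Theta$ is homotopic to the identity relative to $e(B_R)$. Making $f\Theta$ constant on $e(B_{2R})$ gives a map homotopic to $f$, because $u_0$ is trivial. Inserting $u_1$ there gives the map equal to $g$ on $e(B_R)$ and to $f\Theta$ elsewhere, which is homotopic to $g$.
\end{proof}

The maps $f_0,f_1$ of Lemma \ref{lem:thin} agree on the $(k-1)$-skeleton. Passing from one to the other a simplex at a time, we find two non-homotopic Lipschitz maps which agree outside a coordinate ball. After rescaling, Lemma \ref{lem:local} gives $v<\infty$. In an essential bubble we have $\|u_0-u_1\|\ge\tau_\cY$ somewhere. So $\{u_0\ne u_1\}$ contains an open ball of radius $\tau_\cY/2$, and $v>0$.

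If $\cY$ is the unit sphere $S^k$, the two maps of an essential bubble must be antipodal somewhere. They therefore differ on an open ball of radius $\pi/2$. Conversely, let $u_1$ be the exponential map at the north pole on $B_\pi$, extended by the south pole. Let $u_0$ be $u_1$ followed by the fold onto the southern hemisphere. This bubble changes the degree modulo $2$, so it is essential, and its cost is $\vol(B_{\pi/2})$. Hence $v=\vol(B_{\pi/2})$.

The next two propositions prove Theorem \ref{thm:sharp}(3). Their error terms are uniform in $\delta\le1/10$.

\begin{prop}
We have $\nall(\kappa,\delta)\le(1+o(1))\,(V/v)\,\kappa^k\log(\kappa^k/\delta)$.
\end{prop}
\begin{proof}
Fix $\epsilon\in(0,1)$ and a small $\eta>0$. Take $s=\eta/\kappa$ and $W=(1-\epsilon)v\kappa^{-k}$. By Lemma \ref{lem:peierls}, the event $\cE(W,0)$ fails with probability at most $C_{\epsilon,\eta}\,\kappa^ke^{-nW/V}$. Since $\epsilon$ is arbitrary, it suffices to show for large $\kappa$ that on this event, any two $\kappa$-Lipschitz maps $f,g$ which agree on $X$ are homotopic.

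On occupied cells we have $\|f-g\|\le4\eta$. Let $\chi$ vanish on $[0,4\eta]$, equal $1$ on $[\sqrt\eta,\infty)$, and be affine in $\log t$ in between. Then $t\chi'(t)\le\eta':=1/\log(1/(4\sqrt\eta))$. The blend $g'$ in \eqref{eq:blend} is homotopic to $g$ and equals $f$ on occupied cells. By {\bf G1}, its intrinsic Lipschitz constant is at most
\[
\kappa\,(1+2\eta')\,\frac{\tau_\cY}{\tau_\cY-\sqrt\eta}.
\]
Choose $\eta$ so that this is at most $(1+\epsilon/(2k))\kappa$.

Pass from $f$ to $g'$ one component of unoccupied sites at a time, as in Lemma \ref{lem:patch}. All intermediate maps obey the same intrinsic Lipschitz bound. Two consecutive maps differ only on the cells of one component. These have volume less than $W$, so their number is bounded independently of $\kappa$.

Put $\kappa'=(1+\epsilon/k)\kappa$, and consider the chart $e(x)=\exp_a(x/\kappa')$ at a site $a$ of the component. Its cells lie in $e(B_R)$ for some $R$ independent of $\kappa$. For large $\kappa$, both maps are $1$-Lipschitz in this chart, where they differ on a set of volume at most
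\[
(1+o(1))\,(\kappa')^kW\le(1+o(1))\,e^{\epsilon}(1-\epsilon)\,v<v .
\]
By Lemma \ref{lem:local} they are homotopic.
\end{proof}

\begin{prop}
We have $\neach(\kappa,\delta)\ge(1-o(1))\,(V/v)\,\kappa^k\log(\kappa^k/\delta)$.
\end{prop}
\begin{proof}
Fix $\epsilon\in(0,1)$ and an essential bubble of cost at most $(1+\epsilon)v$, with $f$, $e$ and $R$ as in Definition \ref{defn:bubble}. After a small perturbation outside $e(B_R)$, we may assume that $f$ is Lipschitz. Put $\kappa'=(1-\epsilon)\kappa$. Inside $e(B_R)$ choose $3m+1$ disjoint geodesic balls of radius $R/\kappa'$, where $m\ge c_\epsilon\kappa^k$. Identify each with $B_R$ by a rescaled exponential chart. Orient the first $2m+1$ charts like $e$, and the last $m$ oppositely.

For $I\subset\{1,\dots,2m+1\}$, define $F_I$ from $f$ by inserting $u_1$ in the balls indexed by $I$ and in the last $m$ balls, and $u_0$ in the others. For large $\kappa$ this map is $\kappa$-Lipschitz. Its restriction to $e(B_R)$ represents $(|I|-m)[u_1]$ in $\pi_k(\cY,y)$. So the sets with $|I|=m$ give one homotopy class, and those with $|I|=m+1$ give another. Choose one of the two sizes by a fair coin, and then choose $I$ uniformly of that size.

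For $i\le2m+1$, let $A_i$ be the event that $X$ misses the part of the $i$-th ball on which $u_0\ne u_1$. These parts are disjoint, and for large $\kappa$ each has probability measure at most $p=(1+2\epsilon)v/(V\kappa'^k)$. Thus $\mu=\sum_i\Prob(A_i)\ge(2m+1)(1-p)^n$, and $\Prob(A_i\cap A_{i'})\le\Prob(A_i)\Prob(A_{i'})$ for $i\ne i'$. By the second moment inequality, some $A_i$ occurs with probability at least $\mu/(1+\mu)$.

Given such an $X$, take the first such $i$. The data depend on $I$ only through $I\setminus\{i\}$. For either size of $I$, this set has $m$ elements with probability $(m+1)/(2m+1)$, and it is then uniformly distributed. So every rule errs with probability at least $\mu/(4(1+\mu))$. If this is at most $\delta\le1/10$, then $\mu\le7\delta$, and
\[
n\ge\frac{\log\big((2m+1)/(7\delta)\big)}{-\log(1-p)} .
\]
Let $\kappa\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{A Proof of the Camouflage Lemma}\label{sec:camouflage}

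The plan is to move the thin defect of Lemma \ref{lem:thin} to an unpredictable position, and to surround it by random modifications which do not change the homotopy class. Whatever a sparse sample sees of the defect can then be mistaken for such modifications. We assume that $2d>k$, and all limits are taken as $s\to0$.

\subsection{Unpredictable displacements}

\begin{lem}\label{lem:eit}
For small $s$ there is a random map $\Phi:\cX\to\cX$ which is always $C$-Lipschitz and uniformly within $o(1)$ of the identity, and which has the following property. For every $C_1$ there is $\epsilon_0>0$ such that the set of sites
\[
T=\{a:\dist(\Phi(a),Z)\le C_1s\}
\]
and an independent copy $T'$ satisfy $\E\exp(\epsilon_0|T\cap T'|)=1+o(1)$.
\end{lem}
\begin{proof}
Fix $\nu$ with $k/(2d)<\nu<1$. For each $i\ge0$ with $\rho_i=2^is\le1$, take a maximal $(\rho_i/4)$-separated set of points $p\in\cX$. Put
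\[
b_{i,p}(x)=\min\big(1,(2-4\|x-p\|/\rho_i)_+\big),\qquad
h=\sum_i2^{i\nu}s\sum_pb_{i,p}\,\xi_{i,p},
\]
where the $\xi_{i,p}$ are independent and uniform in the unit ball of $\R^D$. At each scale the bumps $b_{i,p}$ have bounded overlap. So $\|h\|\le Cs^{1-\nu}$, and $h$ has Lipschitz constant at most $C\sum_i2^{-i(1-\nu)}\le C$. Define $\Phi(x)=\pi_\cX(x+h(x))$.

Let $a_1,\dots,a_m$ be distinct sites. Put $r_1=1$ and $r_l=\min(1,\min_{l'<l}\|a_l-a_{l'}\|)$ for $l>1$. For each $l$, choose $i$ with $\rho_i\le r_l<2\rho_i$. Some bump at this scale equals $1$ at $a_l$ and vanishes at all earlier sites. The chosen bumps are distinct. Condition on the coefficients of all other bumps, and reveal the chosen coefficients in order. At step $l$, the values $h(a_{l'})$ with $l'<l$ are known, and $a_l+h(a_l)$ is uniform in a ball of radius $A=2^{i\nu}s\ge s$ near $\cX$.

Near $\cX$, the set $\pi_\cX^{-1}(Z)$ is a finite union of smooth pieces of codimension at least $d$. The event $a_l\in T$ forces $a_l+h(a_l)$ into its $Cs$-neighborhood, which has conditional probability at most $C(s/A)^d$. Here and for the rest of this proof, $C$ may depend on $C_1$. Hence
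\[
\Prob(a_1,\dots,a_m\in T)\le\prod_{l=1}^mC\,(s/r_l)^{\nu d}.
\]
Since $2\nu d>k$, we have $\sum_{a\ne a'}(s/\|a-a'\|)^{2\nu d}\le C$ for each fixed site $a'$. Square the last display and sum over $a_m,a_{m-1},\dots,a_1$ in turn. The sum over $a_l$ costs a factor $C(l-1)$ if $l>1$, and a factor $Cs^{2\nu d-k}$ if $l=1$. Dividing by $m!$, we find
\[
\sum_{|U|=m}\Prob(U\subset T)^2\le C^ms^{2\nu d-k}\qquad(m\ge1).
\]
Therefore $\E(1+\epsilon)^{|T\cap T'|}=\sum_U\epsilon^{|U|}\Prob(U\subset T)^2=1+o(1)$ for small fixed $\epsilon>0$.
\end{proof}

With $\sigma=Ms$ as in Section \ref{sec:lower}, define
\[
g=\pi_\cY\big(g_\sigma\circ\Phi-f_0\circ\Phi+f_0\big).
\]
Since $f_0\Phi-f_0=o(1)$, this map is joined by $\sigma$-tame homotopies to $g_\sigma\Phi$ and then to the $C$-Lipschitz map $f_1\Phi$. So $g$ is homotopic to $f_1$, and Lemma \ref{lem:mask} applies to it with $L=C'/\sigma$. We may assume that $g$ and $f_0$ are $L$-Lipschitz. Fix $M$ so large that $4sL\le\tau_\cY/8$. Then fix $C_1$ so large that
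\begin{equation}\label{eq:offT}
g=f_0\quad\text{on }Q(a)\text{ for every site }a\notin T .
\end{equation}

\subsection{Random patches}

We first reduce maps to finitely many symbols. Choose a finite set $\Sigma\subset\cY$ and a measurable function $q:\cY\to\Sigma$ with $\|q(y)-y\|\le\tau_\cY/8$. Choose a partition of unity $(\lambda_a)$ on $\cX$ such that $\lambda_a$ is $(C/s)$-Lipschitz and supported within $2s$ of the site $a$. For an intrinsically $L$-Lipschitz map $F$, put
\[
\dig F=\pi_\cY\Big(\sum_a\lambda_a\,q(F(a))\Big).
\]
The sum is within $\tau_\cY/4$ of $F$. So $\dig F$ is homotopic to $F$, and it is $(C/s)$-Lipschitz. We take $s=C/\kappa$, which makes it $\kappa$-Lipschitz. Its value at $x$ depends only on the \emph{symbols} $q(F(a))$ at sites within $2s$ of $x$.

We also need a measure of size which grows only slightly under $E\mapsto E^+$. Let $\partial(a,E)$ be the graph distance from $a$ to $E$, and put
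\[
\wt{E}=\sum_a(8/9)^{\partial(a,E)/(4M)},
\]
where the sum is over all sites. This function is subadditive. Graph balls grow polynomially by {\bf G3}, so for some constant $C_2$,
\begin{equation}\label{eq:weight}
|E|\le\wt E\le C_2|E|,\qquad\wt{E^+}\le\tfrac98\wt E .
\end{equation}

A \emph{patch} $P$ is a non-empty connected set of sites $\gamma_P$, together with the symbols on $\gamma_P$ of some modification on $\gamma_P$. We fix one such modification $F_P$ for each patch. At most $(\Delta^2|\Sigma|)^\ell$ patches with $\ell$ sites contain a given site. We say that $P$ meets a set if $\gamma_P$ does. A \emph{configuration} $\cA$ is a set of patches, and $S(\cA)$ is the union of their sets of sites. A patch is \emph{isolated} in $\cA$ if it neither meets nor is adjacent to another patch of $\cA$.

Suppose that $G$ is intrinsically $L$-Lipschitz and equals $f_0$ on $Q(S(\cA))$. Define $G[\cA]$ by replacing $G$ with $F_P$ on $Q(\gamma_P)$ for each isolated $P\in\cA$. This map is intrinsically $L$-Lipschitz, and it is joined to $G$ by a homotopy which is stationary outside $Q(S(\cA))$.

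Let $z\in(0,1)$ be a small constant, to be fixed below. Put
\[
x_P=z^{\wt{\gamma_P}},\qquad x^\cA=\prod_{P\in\cA}x_P,\qquad
\Xi=\prod_P(1+x_P),\qquad\Xi_U=\prod_{P\text{ meets }U}(1+x_P).
\]
Let $\Pi$ be the random configuration with law $\mu(\cA)=x^\cA/\Xi$, independent of $\Phi$ and $X$. It contains the patches independently. Let $\Pi_T$ consist of the patches of $\Pi$ which miss $T$. Given $\Phi$, its law is $\Xi_T\,x^\cA/\Xi$ on the configurations which miss $T$. In view of \eqref{eq:offT}, we may define
\[
F_0=\dig\big(f_0[\Pi]\big),\qquad F_1=\dig\big(g[\Pi_T]\big).
\]
These maps are $\kappa$-Lipschitz, independent of $X$, and homotopic to $f_0$ and $f_1$ respectively.

\subsection{Explaining the defect away}

Fix $X$ and $\Phi$, and recall that $O$ is the set of occupied sites. Let $\cA$ be a configuration which misses $T$, and put $E_\cA=O\cup S(\cA)$. We define a new configuration $\Psi_\Phi(\cA)$, provided that every component of $E_\cA^+$ which meets $T$ has at most $s^{-1/2}$ sites.

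Let $\gamma$ be such a component, and let $\cA_\gamma$ be the set of patches of $\cA$ inside it. Apply Lemma \ref{lem:mask} to $g$ and $E_\cA\cap\gamma$, obtaining a modification $F$ on $\gamma$. We make the choices in that lemma in a fixed measurable way. On $Q(S(\cA_\gamma))$ we have $F=g=f_0$. So $F[\cA_\gamma]$ is also a modification on $\gamma$, and its symbols define a patch with set of sites $\gamma$. This new patch is determined by $\Phi$, $O$, $\gamma$ and $\cA_\gamma$. We say that it \emph{absorbs} $\cA_\gamma$. The configuration $\Psi_\Phi(\cA)$ is obtained by replacing $\cA_\gamma$ with the new patch, for every component $\gamma$ which meets $T$. The new patches are isolated, and they are exactly the patches of $\Psi_\Phi(\cA)$ which meet $T$.

\begin{lem}\label{lem:same}
The maps $\dig(g[\cA])$ and $\dig(f_0[\Psi_\Phi(\cA)])$ agree on $X$.
\end{lem}
\begin{proof}
A site $a$ within $2s$ of a sample point is within $3s$ of an occupied site, and the two lie in the same component $\gamma$ of $E_\cA^+$. Whether a patch is isolated depends only on the patches in its own component. If $\gamma$ misses $T$, its patches are unchanged and $g=f_0$ on $Q(\gamma)$, so the two symbols at $a$ agree. If $\gamma$ meets $T$, then $F(a)=g(a)$. Hence $F[\cA_\gamma](a)=g[\cA](a)$, and the symbols agree again.
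\end{proof}

It now suffices to show that the laws of $(X,\Psi_\Phi(\Pi_T))$ and $(X,\Pi)$ are close. For a connected set $\gamma$, let
\[
b(\gamma)=\sum x^{\cA},\quad\text{summed over all $\cA$ with }\big((O\cap\gamma)\cup S(\cA)\big)^+=\gamma .
\]
For each such $\cA$, the inequalities \eqref{eq:weight} give $\frac34\sum_{P\in\cA}\wt{\gamma_P}\ge\frac23\wt\gamma-C_2|O\cap\gamma|$. Take $z$ so small that the sum of $x_P^{1/4}$ over the patches containing any given site is at most $1$. Then
\begin{equation}\label{eq:b}
b(\gamma)\le z^{\frac23\wt\gamma-C_2|O\cap\gamma|}\prod_{\gamma_P\subset\gamma}\big(1+x_P^{1/4}\big)\le e^{|\gamma|}\,z^{\frac23\wt\gamma-C_2|O\cap\gamma|}.
\end{equation}
Once $z$ is fixed, we choose the constant $c$ of Lemma \ref{lem:camo} so that $p\le z^{2C_2}$ in \eqref{eq:occ}. For every set $U$ of sites we then have
\begin{equation}\label{eq:mgf}
\E\,z^{-2C_2|O\cap U|}\le\big(1+pz^{-2C_2}\big)^{|U|}\le e^{|U|}.
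\end{equation}

A configuration $\cA$ is contained in $\Pi$ with probability at most $x^\cA$. So a given $\gamma$ is a component of $E_{\Pi_T}^+$ with probability at most $\E\,b(\gamma)\le(e^2z^{2/3})^{|\gamma|}$. Summing over connected sets with more than $s^{-1/2}$ sites shows that, for small $z$,
\begin{equation}\label{eq:defined}
\Psi_\Phi(\Pi_T)\text{ is defined with probability }1-o(1).
\end{equation}

\subsection{The second moment}

Given $X$ and $\Phi$, let $\mu_\Phi(\cC)$ be the probability that $\Psi_\Phi(\Pi_T)$ is defined and equals $\cC$. Let $\Phi'$ be a second displacement, with corresponding set $T'$. The point of the next lemma is that patches which meet only one of $T$ and $T'$ cost nothing.

\begin{lem}\label{lem:second}
For all $X$, $\Phi$ and $\Phi'$,
\[
\sum_\cC\frac{\mu_\Phi(\cC)\,\mu_{\Phi'}(\cC)}{\mu(\cC)}\le\frac{\Xi_T\,\Xi_{T'}}{\Xi_{T\cup T'}}\sum_\cB\prod_{P\in\cB}\frac{b(\gamma_P)^2}{x_P},
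\]
where $\cB$ ranges over families of pairwise disjoint patches which each meet both $T$ and $T'$.
\end{lem}
\begin{proof}
The left side is $\Xi_T\Xi_{T'}/\Xi$ times the sum of $x^\cA x^{\cA'}/x^\cC$ over all pairs $(\cA,\cA')$ with $\Psi_\Phi(\cA)=\Psi_{\Phi'}(\cA')=\cC$. For such a pair, write
\[
\cC=\cR\sqcup\cM\sqcup\cM'\sqcup\cB,
\]
where the four parts consist of the patches which meet neither set, only $T$, only $T'$, and both. Let $\alpha(\cdot)$ and $\alpha'(\cdot)$ denote the patches absorbed under $\Psi_\Phi$ and $\Psi_{\Phi'}$. Then
\[
\cA=\cR\sqcup\cM'\sqcup\alpha(\cM)\sqcup\alpha(\cB),\qquad
\cA'=\cR\sqcup\cM\sqcup\alpha'(\cM')\sqcup\alpha'(\cB).
\]
Put $\cW=\cR\sqcup\alpha(\cM)\sqcup\alpha'(\cM')$. This union is disjoint because the patches of $\cM$ and $\cM'$ are isolated in $\cC$. The configuration $\cW$ misses $T\cup T'$, and
\begin{equation}\label{eq:cancel}
\frac{x^\cA x^{\cA'}}{x^\cC}=x^\cW\,\frac{x^{\alpha(\cB)}\,x^{\alpha'(\cB)}}{x^\cB}.
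\end{equation}

We claim that $\cW$, $\cB$, $\alpha(\cB)$ and $\alpha'(\cB)$ determine the pair $(\cA,\cA')$. Since $S(\alpha'(\cM'))\subset S(\cM')$, we have $E_\cW\subset E_\cA$. For $P\in\cM$, the configurations $\cW$ and $\cA$ have the same patches inside $\gamma_P$, so $\gamma_P$ is a component of $E_\cW^+$. Any other component of $E_\cW^+$ which meets $T$ lies in a component of $E_\cA^+$ which meets $T$, and hence in a patch of $\cB$.

The sets $\gamma_P$ with $P\in\cM$ are therefore the components of $E_\cW^+$ which meet $T$ and miss $S(\cB)$. The patches of $\cW$ inside them form $\alpha(\cM)$, and these determine $\cM$. In the same way we recover $\alpha'(\cM')$ and $\cM'$, and what remains of $\cW$ is $\cR$. This proves the claim.

Now sum \eqref{eq:cancel}. The sum of $x^\cW$ over all configurations which miss $T\cup T'$ is $\Xi/\Xi_{T\cup T'}$. For each $P\in\cB$, the sums over the two absorbed configurations are each at most $b(\gamma_P)$.
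\end{proof}

We average Lemma \ref{lem:second} over $X$. Put $y_P=(e^3z^{1/3})^{|\gamma_P|}$, so that $x_P\le y_P$. By \eqref{eq:b}, and \eqref{eq:mgf} applied to $U=S(\cB)$, the product over $\cB$ has expectation at most $\prod_{P\in\cB}y_P$. The prefactor $\Xi_T\Xi_{T'}/\Xi_{T\cup T'}$ is the product of $1+x_P$ over the patches which meet both $T$ and $T'$. So the average is at most
\begin{equation}\label{eq:avg}
\exp\Big(\sum_{\gamma\text{ meets }T\text{ and }T'}w_\gamma\Big),\qquad w_\gamma=2\big(e^3|\Sigma|z^{1/3}\big)^{|\gamma|},
\end{equation}
where $\gamma$ ranges over connected sets. We finally fix $z$ so small that, in addition to the earlier requirements, $\sum_{\gamma\ni a}|\gamma|w_\gamma\le\epsilon_0$ for every site $a$. Here $\epsilon_0$ comes from Lemma \ref{lem:eit}.

Let $\Phi$ and $\Phi'$ be independent. By the union bound and the Cauchy--Schwarz inequality,
\[
\Prob(T\text{ meets each of }\gamma_1,\dots,\gamma_m)^2\le|\gamma_1|\cdots|\gamma_m|\sum_{a_1\in\gamma_1,\dots,a_m\in\gamma_m}\Prob(a_1,\dots,a_m\in T)^2 .
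\]
Expanding the exponential, we see that the expectation of \eqref{eq:avg} is at most
\[
\sum_{m\ge0}\frac{\epsilon_0^m}{m!}\sum_{a_1,\dots,a_m}\Prob(a_1,\dots,a_m\in T)^2=\E\exp\big(\epsilon_0|T\cap T'|\big)=1+o(1).
\]

Restricted to the event in \eqref{eq:defined}, the law of $(X,\Psi_\Phi(\Pi_T))$ has density $\Lambda(X,\cC)=\E_\Phi\,\mu_\Phi(\cC)/\mu(\cC)$ with respect to the law of $(X,\Pi)$. We have shown that $\E\Lambda=1-o(1)$ and $\E\Lambda^2\le1+o(1)$. Hence $\E|\Lambda-1|=o(1)$, and the two laws are at total variation distance $o(1)$. By Lemma \ref{lem:same}, the same is true of the laws of $(X,F_1|_X)$ and $(X,F_0|_X)$. This proves Lemma \ref{lem:camo} and completes the proof of Theorem \ref{thm:sharp}.

\end{document}
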